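# Nonparametric Regression with Mixed Data and a Growing Number of Irrelevant Categorical Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel regression estimator of Racine and Li (2004), with one smoothing parameter per regressor chosen by leave-one-out cross-validation. There are $p$ continuous regressors, a fixed number of relevant categorical regressors, and $k=k_n$ further categorical regressors that are independent of the response and of the relevant regressors. We impose smoothness and nondegeneracy conditions, a compactly supported kernel and exponential error tails, and we search over continuous bandwidths no larger than $n^{-1/(4+p)}\log n$. If $k=o(n^{p/(4+p)}/(\log n)^{16+p})$, the estimator has the same normal limit as an optimally tuned estimator that uses only the relevant regressors. This holds at most evaluation points for every joint law of the irrelevant regressors. It holds at every interior point if they are mutually independent and uniform on boundedly many categories. For general laws the exponent is sharp. For each $p$ we give a design, with the continuous bandwidths held at their optimal values, in which the limiting variance doubles when $n^{p/(4+p)}(\log n)^6\le k\le n$.

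**Keywords:** Categorical regressors, cross-validation, growing dimension, irrelevant regressors, asymptotic normality.

## 1 Introduction and Background

Survey and administrative data often record a few continuous variables together with a long list of categorical ones. The number of cells then far exceeds the sample size, and a separate nonparametric regression cannot be run in each cell. Building on Aitchison and Aitken (1976), Racine and Li (2004) dealt with this by smoothing across cells and choosing the amount of smoothing by least squares cross-validation. Their main result, Theorem 2.3, is the asymptotic normality of the resulting estimator.

That theorem keeps the number of cells fixed, so every cell eventually contains many observations. Later work has the same feature. Li and Racine (2004) treat local linear estimation. Hall, Li and Racine (2007), the work closest to ours, give each regressor its own smoothing parameter. They show that cross-validation removes a fixed number of irrelevant regressors, assumed independent of the response and of the relevant regressors, and that the normal limit is preserved. Ouyang, Li and Racine (2009) consider purely discrete regressors, Selk (2022) functional regressors, and Schafgans and Zinde-Walsh (2026) singular designs.

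A different literature bounds the risk of $K$-fold cross-validation with $d$ tuning parameters, with remainders of order $d\log n/n$ (Conn and Li (2019); see also Feng and Simon (2019)). Comparing this remainder with the optimal risk $n^{-4/(4+p)}$ suggests that about $n^{p/(4+p)}$ parameters can be tuned safely. These bounds concern estimators trained on part of the sample, and they give neither a limit distribution nor a converse. We know of no limit distribution for the cross-validated mixed-data estimator when the number of regressors diverges.

We prove one in this paper. The number of irrelevant categorical regressors may grow like $n^{p/(4+p)}$, up to logarithmic factors, so the number of cells may be exponential in a power of $n$. The user need not know which categorical regressors matter, and no categorical smoothing parameter is confined to a shrinking set. We also show that the normal limit can change slightly above this rate.

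The usual expansion of the cross-validation function in U-statistics requires the denominator of the estimator to concentrate. This fails on much of our parameter space, where the estimator resembles a nearest-neighbour rule. We replace the expansion by a lower bound that needs no control of the operator norm of the smoothing matrix.

Section 2 describes the estimator and states the results, and Section 3 lists questions left open. Appendix A proves the theorems using the lemmas of Appendix B.

## 2 Kernel Regression With Many Categorical Variables

Write $X_i=(V_i,Z_i)$ and $V_i=(X_i^c,X_i^d)$. Here $X_i^c\in\mathbb R^p$ with $p\ge1$, the vector $X_i^d$ has $s\ge0$ finitely valued components, and $Z_i$ has $k=k_n\ge0$ categorical components. The integers $p$ and $s$ are fixed. The model is

$$Y_i=g(V_i)+u_i,\qquad E(u_i\mid V_i)=0,\qquad E(u_i^2\mid V_i)=\sigma^2(V_i).\tag{2.1}$$

Let $f$ be the density of $V_i$. A generic point is $x=(v,z)$ with $v=(x^c,x^d)$. For $\theta=(h,\lambda,\gamma)$ put

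$$K(v,V_j)=\prod_{r=1}^p w\Big(\frac{X^c_{jr}-x^c_r}{h_r}\Big)\prod_{t=1}^s\lambda_t^{\mathbf 1(X^d_{jt}\ne x^d_t)},\qquad L(z,Z_j)=\prod_{t=1}^k\gamma_t^{\mathbf 1(Z_{jt}\neq z_t)}.$$

With the convention $0/0=0$, the estimator is

$$\hat g_\theta(x)=\frac{\sum_jK(v,V_j)L(z,Z_j)Y_j}{\sum_jK(v,V_j)L(z,Z_j)}.\tag{2.2}$$

The procedure treats $\lambda$ and $\gamma$ identically, and we separate them only for the analysis. Setting $\gamma_t=1$ removes the $t$th component of $Z$.

Let $\hat g_{\theta,-i}$ omit observation $i$, let $M$ be a trimming function, and define

$$CV(\theta)=\sum_{i=1}^n\{Y_i-\hat g_{\theta,-i}(X_i)\}^2M(X_i^c).\tag{2.3}$$

Let $\hat\theta=(\hat h,\hat\lambda,\hat\gamma)$ be a global minimizer of $CV$ over

$$\Theta_n=\mathcal H_n\times[e^{-n},1]^{s+k},$$

and write $\hat g=\hat g_{\hat\theta}$. The minimizer is selected by any measurable rule that depends on the data only through the function $CV$. Under our assumptions a minimizer exists with probability tending to one, and a fixed default is used otherwise.

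To define the benchmark, put

$$m=n^{4/(4+p)},\qquad N=n/m=n^{p/(4+p)},\qquad \Omega(v)=\frac{\sigma^2(v)}{f(v)}\Big(\int w^2\Big)^p.$$

With subscripts on $f$ and $g$ denoting derivatives, let

$$B_r(v)=\Big\{\frac{g_{rr}(v)}2+\frac{g_r(v)f_r(v)}{f(v)}\Big\}\int a^2w(a)\,da,\qquad r\le p,$$

$$B_{p+t}(v)=\sum_{\tilde x^d}\{g(x^c,\tilde x^d)-g(v)\}\frac{f(x^c,\tilde x^d)}{f(v)},\qquad t\le s.$$

The sum runs over those $\tilde x^d$ that differ from $x^d$ in component $t$ only. We always use the scaling $h=m^{-1/4}\alpha$, $\lambda=m^{-1/2}\beta$. The limiting risk is

$$CV_0(\alpha,\beta)=E\Big[M(X^c)\Big\{\Big(\sum_r\alpha_r^2B_r(V)+\sum_t\beta_tB_{p+t}(V)\Big)^2+\frac{\Omega(V)}{\alpha_1\cdots\alpha_p}\Big\}\Big].\tag{2.4}$$

Under (A2)(iv) below, $CV_0$ is strictly convex in $(\alpha_1^2,\dots,\alpha_p^2,\beta)$ and has compact level sets in $(0,\infty)^p\times[0,\infty)^s$. It therefore has a unique minimizer $(\alpha^o,\beta^o)$; compare Li and Zhou (2005). Let $(h^o,\lambda^o)$ be the corresponding smoothing parameters, and put

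$$\tilde g=\hat g_{(h^o,\lambda^o,1)},\qquad B^o(v)=\sum_r(h^o_r)^2B_r(v)+\sum_t\lambda^o_tB_{p+t}(v).$$

Our assumptions are as follows.

**(A1)**
(i) $w$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$. On that interval $w(a)\ge c(1-|a|)^{\nu_0}$ for some $c,\nu_0>0$.
(ii) $M:\mathbb R^p\to[0,1]$ is measurable with compact support $\mathcal S$, and $\int M>0$.
(iii) $\mathcal H_n$ is a compact subset of $[\underline h,\bar h]^p$ that contains $h^o$.

**(A2)**
(i) The observations are i.i.d., the law of $(Y,V)$ does not depend on $n$, and $Z$ is independent of $(Y,V)$.
(ii) There is a bounded open set $\mathcal U\supset\mathcal S$ on which the following holds for every $x^d$. The functions $\sigma^2$, $f$, $g$ and the first two derivatives of $f$ and $g$ are bounded and uniformly continuous, and $f$ and $\sigma^2$ are bounded away from zero.
(iii) A sequence $b=b_n\ge\log n$ satisfies $E[u^2\mathbf 1(|u|>b)\mid V=v]\le n^{-3}$ whenever $x^c\in\mathcal U$.
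(iv) $B_1,\dots,B_{p+s}$ are linearly independent in $L^2(Mf)$.

**(A3)** $b^{16}\zeta\to0$, where $\zeta=(k+1)\bar h^p+(n\underline h^p)^{-1}$.

The law of $Z$ is unrestricted. It may change with $n$, its components may be dependent, and they may have many categories or rare ones. Some statements use a further condition.

**(A4)** The components of $Z$ are independent, and $Z_t$ is uniform on $\{0,\dots,c_t-1\}$, where $2\le c_t\le\bar c$ for a constant $\bar c$.

The Epanechnikov and biweight kernels satisfy (A1)(i). The independence in (A2)(i) is that of Hall, Li and Racine (2007). Condition (A2)(iv) is the vector form of the determinant condition of Racine and Li (2004). It implies that every component of $V$ is relevant, so, unlike Hall, Li and Racine, we do not cover irrelevant continuous regressors. Some of our regularity conditions are stronger than those of Racine and Li, who need only four error moments and allow kernels with unbounded support.

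The first theorem involves only the relevant regressors. It is essentially known from the papers just cited, and we record the form we need.

**Theorem 2.1** *Assume (A1) and (A2), and let $x^c\in\mathcal U$. Then*

$$(nh_1^o\cdots h_p^o)^{1/2}\{\tilde g(v)-g(v)-B^o(v)\}\to N(0,\Omega(v))\quad\text{in distribution.}$$

*If random parameters $(h,\lambda)$ satisfy $(\alpha,\beta)\to(\alpha^o,\beta^o)$ in probability, then $\hat g_{(h,\lambda,1)}(v)-\tilde g(v)=o_p(m^{-1/2})$.*

When $k$ diverges, convergence of each $\hat\gamma_t$ to one does not make their joint effect negligible. To measure the joint effect, take independent copies $Z_0,\dots,Z_J$ of $Z$, put $L_j=L(Z_0,Z_j)$, and define

$$\kappa_J=\min_a\frac1J\sum_{j=1}^J(aL_j-1)^2=1-\frac{(\sum_jL_j)^2}{J\sum_jL_j^2},\qquad\delta_J(\gamma)=E\kappa_J.\tag{2.5}$$

Thus $\delta_J$ is the expected fraction of the effective size of a sample of $J$ observations that is lost by weighting on $Z$. Put $\varepsilon=b^7\zeta^{1/2}$, so that $\varepsilon\log n\to0$ under (A3).

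**Theorem 2.2** *Assume (A1)–(A3).*

*(i) $m^{1/4}\hat h\to\alpha^o$ and $m^{1/2}\hat\lambda\to\beta^o$ in probability.*

*(ii) $\delta_{\lceil C_0m\rceil}(\hat\gamma)=O_p(\varepsilon)$ for every fixed $C_0>0$.*

*(iii) If (A4) also holds, then $\sum_{t=1}^k(\log\hat\gamma_t)^2=O_p(\varepsilon)$.*

For the main result, let $\Phi$ be the standard normal distribution function and set

$$T_n(x)=\Big(\frac{n\hat h_1\cdots\hat h_p}{\Omega(v)}\Big)^{1/2}\{\hat g(x)-g(v)-B^o(v)\},$$

$$\Delta_n(x)=\sup_a|\Pr\{T_n(x)\le a\}-\Phi(a)|+E\min\{1,\sqrt m\,|\hat g(x)-\tilde g(v)|\}.$$

The statement $\Delta_n(x)\to0$ says that $T_n(x)$ is asymptotically standard normal and that $\hat g(x)$ is asymptotically equivalent to the benchmark estimator.

**Theorem 2.3** *Assume (A1)–(A3).*

*(i) For any law of $Z$, $E[M(X^c)\Delta_n(X)]\to0$.*

*(ii) For any law of $Z$ and every $v$ with $x^c\in\mathcal U\setminus\mathcal S$, $E\Delta_n(v,Z)\to0$.*

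*(iii) If (A4) also holds, then $\sup_z\Delta_n(v,z)\to0$ for every $v$ with $x^c\in\mathcal U$.*

Part (i) gives the normal approximation outside a set of evaluation points whose $M$-weighted design probability vanishes. Part (ii) gives it at a prescribed $v$, for most $z$, once a neighbourhood of $x^c$ is trimmed from the criterion. Part (iii) gives it in every cell, including cells that contain no observation.

Substituting into (A3) yields explicit rates.

**Corollary 2.1** *Assume (A1) and (A2)(i), (ii), (iv), with $\bar h=n^{-1/(4+p)}\log n$ and $n\underline h^p\ge n^c$ for some $c>0$. Theorems 2.2 and 2.3 apply in each of the following cases, where the moment bounds are uniform over $x^c\in\mathcal U$.*

*(a) $E(e^{c'|u|}\mid V=v)$ is bounded for some $c'>0$, and $k=o(N/(\log n)^{16+p})$.*

*(b) Every conditional moment of $|u|$ is bounded, and $k=O(n^a)$ for some $a<p/(4+p)$.*

Indeed, one may take $b=C\log n$ in case (a), and an arbitrarily small power of $n$ in case (b). A wider search for $h$ is allowed, at the price of a smaller $k$ in (A3).

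### Sharpness of the Growth Rate: A Design With Nonresponse

Suppose that half of the population skips a block of $k$ irrelevant yes/no questions. That is, $Z=z^*=(2,\dots,2)$ with probability $1/2$, and otherwise $Z$ is uniform on $\{0,1\}^k$.

**Theorem 2.4** *Assume (A1) and (A2) with this law of $Z$, with $s=0$, and with $\mathcal H_n=\{h^o\}$. Let $M=1$ on some cube with nonempty interior, and let $u=\pm1$ with equal probabilities, independently of $V$. Let $v\in\mathcal U$.*

*(i) If $1\le k=o(N/(\log n)^{16})$, then $T_n(v,z^*)\to N(0,1)$ in distribution.*

*(ii) If $N(\log n)^6\le k\le n$, then $T_n(v,z^*)\to N(0,2)$ in distribution.*

In case (ii), cross-validation uses the irrelevant answers to pair respondents who have equal errors, and in doing so it splits the sample in two. Since $z^*$ has probability $1/2$, the conclusions of Theorem 2.3(i) and (ii) fail. The exponent $p/(4+p)$ in those two statements therefore cannot be raised for any $p$.

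## 3 Concluding Remarks

Under (A1)–(A3), the normal limit of the cross-validated estimator survives a growing number of irrelevant categorical regressors, in the senses stated in Theorem 2.3. For general laws of these regressors, $n^{p/(4+p)}$ is the critical number up to logarithmic factors. The following questions remain open.

1. Is this rate also necessary under (A4), and what are the exact logarithmic factors?
2. For an arbitrary law of $Z$, does Theorem 2.3(ii) extend to $x^c\in\mathcal S$?
3. What happens when the number of relevant categorical regressors also grows?

## Appendix A

### Preliminaries

Throughout, $n$ is large and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $n$, $k$, $\theta$ or the law of $Z$, except through $\bar c$ when (A4) is assumed. Since $h^o\in\mathcal H_n$, we have $\zeta\ge c\max(1/m,1/N)$. Assumption (A3) gives $k\le N$, $\bar h\to0$ and $n\underline h^p\ge(\log n)^{16}$.

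We rescale $K$ so that $0\le K\le1$. We write $M_i=M(X_i^c)$, $g_i=g(V_i)$ and

$$CV_1(\theta)=CV(\theta)-\sum_iM_iu_i^2.$$

*Truncation.* Replace $u_i$ by $u_i\mathbf 1(|u_i|\le b)-E[u_i\mathbf 1(|u_i|\le b)\mid V_i]$. By (A2)(iii), w.h.p. this moves every $Y_i$ with $X_i^c\in\mathcal U$ by at most $n^{-3}$, and no other observations are used. Uniformly in $\theta$, the estimator moves by at most $n^{-3}$ and $CV$ moves by $o(1)$. The conditional variance moves by at most $2n^{-3}$. In the proofs of Theorems 2.2 and 2.3 and in Appendix B, we may therefore assume $|u_i|\le2b$, provided the only optimality property we use is $CV(\hat\theta)\le\inf CV+1$.

*Local quantities.* Put

$$H=h_1\cdots h_p,\qquad y=\max\{1/(nH),1/m\}\le C\zeta.$$

The *window* of $v$ is the open box centred at $x^c$ with half-sides $h_r$. Let $q_v\asymp nH$ be $n$ times its probability. Let $E_v$ be expectation over $V$ given that $X^c$ lies in the window. With $K=K(v,V)$, define

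$$\mu_v=E_vK,\quad \bar B_v=\frac{E_v[K\{g(V)-g(v)\}]}{\mu_v},\quad\nu_v=\frac{E_v[K^2\sigma^2(V)]}{\mu_v^2},\quad\varrho_v=\bar B_v^2+\frac{\nu_v}{q_v}.$$

With $E_v$-probability at least $c$, we have $X^d=x^d$ and $X^c$ lies in the central half of the window, so that $K\ge c$. Hence $\mu_v$ and $\nu_v$ lie in $[c,C]$. Set

$$R(h,\lambda)=nE[M(X^c)\varrho_V],\qquad\bar R(h,\lambda)=nE[M(X^c)\min(\varrho_V,by)].$$

Note that $R\ge\bar R\ge c/H$.

Let $W_j(x)$ be the weight of $Y_j$ in (2.2). The mean squared error given the regressors is

$$\ell(x)=\Big\{\sum_jW_j(x)g_j-g(v)\Big\}^2+\sum_jW_j(x)^2\sigma^2(V_j).$$

The leave-one-out versions at $X_i$ are denoted $W_{ij}$ and $\ell_i$, with $W_{ii}=0$.

*Boxes.* Given $h$, tile $\mathbb R^p$ by boxes $Q$ with sides $h_r$, and keep the $O(1/H)$ boxes that meet $\mathcal S$. Let $Q^+$ be the union of $Q$ and its neighbours. The boxes fall into $3^p$ classes, within each of which the sets $Q^+$ are disjoint. Write $i\in Q$ for $X_i^c\in Q$, and put

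$$\ell_Q=\sum_{i\in Q}M_i\ell_i,\qquad\Lambda=C_1nH\,b^4y.$$

Here $C_1\ge1$ is a constant such that every box has probability at most $C_1H/2$.

*The net.* Let $(h^*,\lambda^*)$ minimize $R$ over $\mathcal H_n\times[e^{-n},1]^s$, and put $\theta^*=(h^*,\lambda^*,1)$. Choose a product subset of $\Theta_n$ that approximates every point within $n^{-3\nu_0-4}$ in each coordinate of $(h,\log\lambda,\log\gamma)$, and add $\theta^*$ to it. The resulting net $\mathcal N$ can be taken to have at most $n^{C(k+1)}$ points and at most $n^C$ distinct values of $h$. Let $\tilde\theta\in\mathcal N$ approximate $\hat\theta$. Finally, choose $t_n=C(k+1)\log n$ so that $|\mathcal N|e^{-t_n}\le n^{-1}$. Then

$$t_nH\le Cb\zeta.\tag{A.1}$$

### Proof of Theorem 2.1

Write $\sqrt m\{\hat g_{(h,\lambda,1)}(v)-g(v)\}=U/S$, where

$$U=m^{-1/2}\sum_jK(v,V_j)\{Y_j-g(v)\},\qquad S=m^{-1}\sum_jK(v,V_j).$$

Near $(\alpha^o,\beta^o)$, the summands are Lipschitz in $(\alpha,\beta)$ with constant

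$$F_j=C(1+|u_j|)\mathbf 1(\|X_j^c-x^c\|\le Cm^{-1/4}),\qquad EF_j^2=O(m/n).\tag{A.2}$$

For a finite-dimensional family with Lipschitz constant $F_j$, the expected supremum of the increments of the centred sum over a ball of radius $\eta$ is at most $C\eta(nEF_j^2)^{1/2}$ (van der Vaart (1998), Example 19.7 and Corollary 19.35). Thus $U-EU$ and $S-ES$ are stochastically equicontinuous.

By Taylor expansion, $EU$ and $ES$ converge uniformly to continuous limits. The second limit is positive, and their ratio is $\sum_r\alpha_r^2B_r(v)+\sum_t\beta_tB_{p+t}(v)$. At $(\alpha^o,\beta^o)$ we have $\operatorname{var}S\to0$ and

$$\operatorname{var}(U)/(ES)^2\to\Omega(v)/(\alpha_1^o\cdots\alpha^o_p).$$

Lindeberg's condition for $U$ follows from (A2)(iii). Both assertions follow. ∎

### Proof of Theorem 2.2

Put

$$F_Q=\min\Big\{\Lambda,\ \sum_{i\in Q}M_i\min(\ell_i,b^4y)\Big\}\le\min(\ell_Q,\Lambda).$$

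This depends only on the observations in $Q^+$.

Let $E^*$ denote expectation when the sample size is Poisson with mean $n$. The Mecke formula (Last and Penrose (2017), Theorem 4.1) says that the expected sum of a function of a sample point and the remaining sample is $n$ times its expectation at an independent added point. The cap $\Lambda$ is active only if $Q$ holds more than $C_1nH$ points, which has probability at most $e^{-cnH}$. Hence

$$\sum_QE^*F_Q=nE^*[M(X^c)\min\{\ell(X),b^4y\}]+O(1/n).$$

By Lemma B.4 and (A.1), w.h.p. for all $\theta\in\mathcal N$,

$$\Big|\sum_Q(F_Q-E^*F_Q)\Big|\le C\Lambda(t_n/H)^{1/2}\le C\varepsilon ny.$$

Combining these two facts with Lemmas B.2 and B.3, we obtain w.h.p. for all $\theta\in\mathcal N$

$$CV_1(\theta)\ge\bar R(h,\lambda)+cH^{-1}\delta_{\lceil cnH\rceil}(\gamma)-C\varepsilon\max(H^{-1},N).\tag{A.3}$$

Next consider $\theta^*$. By Lemma B.6, $R(h^*,\lambda^*)\le N\{\min CV_0+o(1)\}$, and $(\alpha^*,\beta^*)$ stays in a compact set. Bernstein's inequality shows that w.h.p. every box holds at most $C_1nH$ points, and the window of every $X_i^c\in\mathcal S$ holds between $cm$ and $Cm$ points. Case 3 in the proof of Lemma B.3 then shows that w.h.p. $\ell_i\le b^4y$ for all such $i$. On these events $\ell_Q=F_Q\le\Lambda$ for every $Q$. The upper bounds in Lemmas B.2 and B.3 therefore give

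$$CV_1(\theta^*)\le R(h^*,\lambda^*)+C\varepsilon N\quad\text{w.h.p.}\tag{A.4}$$

Lemma B.5 gives $CV_1(\tilde\theta)\le CV_1(\theta^*)+Cb^2$, and $b^2\le C\varepsilon N$. Thus, w.h.p.,

$$\bar R(\tilde h,\tilde\lambda)+c\tilde H^{-1}\delta_{\lceil cn\tilde H\rceil}(\tilde\gamma)\le R(h^*,\lambda^*)+C\varepsilon\max(\tilde H^{-1},N).\tag{A.5}$$

Since $\bar R\ge c/H$ and $\varepsilon\to0$, this forces $\bar R(\tilde h,\tilde\lambda)\le CN$. By Lemma B.6, $(\tilde\alpha,\tilde\beta)$ lies w.h.p. in a fixed compact set $\mathcal K$, on which $\bar R=R=N\{CV_0+o(1)\}$. Hence $CV_0(\tilde\alpha,\tilde\beta)\to\min CV_0$ in probability, which proves (i) for $\tilde\theta$ and therefore for $\hat\theta$.

Also $R(\tilde h,\tilde\lambda)\ge R(h^*,\lambda^*)$, so (A.5) gives $\delta_{\lceil cm\rceil}(\tilde\gamma)\le C\varepsilon$ w.h.p. Lemma B.7 extends this bound to $\delta_{\lceil C_0m\rceil}(\tilde\gamma)$. Passing from $\tilde\gamma$ to $\hat\gamma$ multiplies each $L_j$ by $1+O(n^{-3})$, and so changes $\kappa_J$ by $O(n^{-3})$. This proves (ii).

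For (iii), fix $\gamma$ and put $a_t=-\log\gamma_t$. We have

$$\kappa_2=\frac{(L_1-L_2)^2}{2(L_1^2+L_2^2)}\ge c\min(1,\xi^2),\qquad\xi=\log(L_1/L_2)=\sum_ta_t\eta_t.$$

Under (A4), the $\eta_t\in\{-1,0,1\}$ are independent and symmetric, with $E\eta_t^2\ge1/\bar c$. Thus $E\xi^2\ge\|a\|^2/\bar c$ and $E\xi^4\le3\|a\|^4$. The Paley–Zygmund inequality gives $\delta_2(\gamma)\ge c\min(1,\|a\|^2)$. Since $\delta_J$ is nondecreasing in $J$, (iii) follows from (ii). ∎

### Proof of Theorem 2.3

Let $D_n(x)$ be the second term of $\Delta_n(x)$. By Markov's inequality, $\sqrt m|\hat g(x)-\tilde g(v)|\le D_n(x)^{1/2}$ except with probability $D_n(x)^{1/2}$. Theorems 2.1 and 2.2(i) then give, for each fixed $v$,

$$\Delta_n(v,z)\le CD_n(v,z)^{1/2}+o(1),$$

where the last term is bounded and does not depend on $z$. It therefore suffices to prove the three assertions for $D_n$.

Write $\theta^\flat=(h,\lambda,1)$. By Theorems 2.1 and 2.2(i), both $\hat g_{\hat\theta^\flat}(v)$ and $\hat g_{\tilde\theta^\flat}(v)$ equal $\tilde g(v)+o_p(m^{-1/2})$ for each $v$.

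**Part (i).** Let $P_X$ be the law of $X$. For $\theta\in\mathcal N$ with $(\alpha,\beta)\in\mathcal K$, put

$$G_Q(\theta)=\int_{x^c\in Q}M(x^c)\min\{1,\sqrt m|\hat g_\theta(x)-\hat g_{\theta^\flat}(v)|\}\,dP_X(x).$$

This lies in $[0,CH]$ and depends only on the observations in $Q^+$. Under Poisson sampling, the count of a window lies in $[cm,Cm]$ except with probability $O(1/m)$. Lemmas B.4, B.7 and B.8 give, w.h.p. for all such $\theta$,

$$\sum_QG_Q(\theta)\le C\{\delta_{\lceil Cm\rceil}(\gamma)^{1/2}+m^{-1/2}+(b\zeta)^{1/2}\}.$$

At $\theta=\tilde\theta$ the right side is $o_p(1)$. Lemma B.5 lets us replace $\hat g_{\tilde\theta}$ by $\hat g$. Dominated convergence lets us replace $\hat g_{\tilde\theta^\flat}$ by $\tilde g$ and take expectations. This proves (i).

**Part (ii).** The point $x^c$ is at positive distance from $\mathcal S$. Hence $CV$, and with it $\tilde\theta$, depends only on observations outside the cube of half-side $\bar h$ centred at $x^c$. Condition on those observations and on the set of indices that fall in the window of $v$ for $\tilde h$. The observations in the window are then i.i.d. from their law given the window. Their number lies in $[cm,Cm]$ w.h.p. Lemma B.8 applies conditionally, and its bound is $o_p(1)$ by the proof of Theorem 2.2(ii).

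Finally, the probability that $x^c$ forms a borderline pair for $\tilde h$, in the sense of Lemma B.5, tends to zero. To see this, note that $\tilde h$ is also determined by the observations outside a small fixed cube around $x^c$. Given these, the remaining observations have a bounded density on that cube, so the conditional probability is $O(n^{-2})$. We may therefore replace $\tilde\theta$ by $\hat\theta$.

**Part (iii).** Identify the range of $Z$ with the group $\prod_t\mathbb Z/c_t\mathbb Z$. Adding a fixed element to every $Z_i$ preserves the law of the data and leaves $CV$ and $\tilde g$ unchanged. Hence $D_n(v,z)$ does not depend on $z$, and we may draw $z$ uniformly and independently of the data.

We use the standard Fourier expansion of a product kernel; see O'Donnell (2014) on noise operators. Put

$$\rho_t=\frac{1-\gamma_t}{1+(c_t-1)\gamma_t}\le|\log\gamma_t|.$$

Up to a factor that cancels in (2.2), $L(z,Z_j)$ equals

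$$\tilde L_j=\prod_t[1+\rho_t\{c_t\mathbf 1(z_t=Z_{jt})-1\}]=\sum_\chi\rho_\chi\,\chi(z)\overline{\chi(Z_j)}.$$

Here $\chi$ runs over the characters of the group, and $\rho_\chi$ is the product of $\rho_t$ over the $|\chi|$ coordinates on which $\chi$ depends.

Let $a_j$ be either $K(v,V_j)$ or $K(v,V_j)\{Y_j-g(v)\}$. On $\mathcal K$, both are bounded by an envelope $F_j$ as in (A.2), and both are $F_j$-Lipschitz in $(\alpha,\beta)$. Given all $(Y_j,V_j)$, the variables $\chi(Z_j)$ with $\chi\ne1$ are independent, centred and of modulus one. At most $n^{2d}$ characters have $|\chi|=d$. Apply Hoeffding's inequality, with a union bound over the characters and over a grid of mesh $1/n$ in $\mathcal K$. The Lipschitz bound extends the result off the grid, so that w.h.p.

$$\sup_{\mathcal K}\Big|\sum_ja_j\overline{\chi(Z_j)}\Big|^2\le C|\chi|\log n\sum_jF_j^2\quad\text{for all }\chi\ne1.$$

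With $\omega=\sum_t(c_t-1)\rho_t^2$ we have $\sum_\chi|\chi|\rho_\chi^2\le\omega e^\omega$. Parseval's identity gives, simultaneously for all $\gamma$ and all $(\alpha,\beta)\in\mathcal K$,

$$E_z\Big|\sum_ja_j(\tilde L_j-1)\Big|^2\le C\omega e^\omega\log n\sum_jF_j^2.$$

Now $\sum_jF_j^2=O_p(m)$, and Theorem 2.2(iii) gives $\omega\log n=o_p(1)$ at $\hat\gamma$. Replacing $\tilde L_j$ by one thus changes the numerator and denominator of $\hat g(x)-g(v)$ by $o_p(\sqrt m)$. After the replacement, the numerator is $O_p(\sqrt m)$ and the denominator exceeds $cm$ w.h.p. Hence $\hat g(x)=\hat g_{\hat\theta^\flat}(v)+o_p(m^{-1/2})$, which proves (iii). ∎

### Proof of Theorem 2.4

Call $i$ a *respondent* if $Z_i\ne z^*$, and put $\hat\omega=\prod_t\hat\gamma_t$. Split the sums $U$ and $S$ in the proof of Theorem 2.1 into their nonrespondent parts $U_0,S_0$ and respondent parts $U_1,S_1$. Then

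$$\sqrt m\{\hat g(v,z^*)-g(v)\}=\frac{U_0+\hat\omega U_1}{S_0+\hat\omega S_1}.$$

The variables $U_0,U_1$ are $O_p(1)$, and $S_0,S_1$ converge to a positive constant. The ratio $U_0/S_0$ has the same limiting mean as $U/S$ and twice the limiting variance. It suffices to show that $\hat\omega\to1$ in probability in case (i), and $\hat\omega\to0$ in case (ii).

In case (i), (A3) holds with $b=\log n$. The event $Z_0=Z_1=z^*\ne Z_2$ has probability $1/8$, so $\delta_2(\hat\gamma)\ge(1-\hat\omega)^2/32$. Theorem 2.2(ii) gives $\hat\omega\to1$.

In case (ii), we show that w.h.p. some $\gamma$ has $CV_1<-N$. We then show that, for each fixed $\omega_0\in(0,1)$, w.h.p. every $\gamma$ with $\prod_t\gamma_t\ge\omega_0$ has $CV_1>-N$. Together these give $\hat\omega\to0$.

*Step 1: a parameter that overfits.* Let $n_0=\lceil N\log n\rceil$ and $k_0=\lceil N(\log n)^6\rceil\le k$. Let $I$ be the set of respondents $i\le n_0$ that lie in the cube where $M=1$. Cover this cube by $O(N)$ disjoint boxes with sides $h_r^o/2$. Within each box, form as many disjoint pairs as possible from members of $I$ with equal errors. Only $O(N)$ members remain unpaired, so w.h.p. the number $l$ of pairs is of order $n_0$.

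For respondents $i,j$, put $\xi_{ijt}=1$ if $Z_{it}=Z_{jt}$ and $\xi_{ijt}=-1$ otherwise. *Select* $t\le k_0$ if the sum of $\xi_{ijt}$ over the $l$ pairs is nonnegative. With $a=1/(\sqrt{k_0}\log n)$, set $\gamma_t=e^{-2a}$ for the $k_1$ selected coordinates and $\gamma_t=1$ for the others. Between two respondents,

$$L(Z_i,Z_j)=e^{-ak_1}\exp\Big(a\sum_{t\text{ selected}}\xi_{ijt}\Big).$$

Between a respondent and a nonrespondent the kernel is $e^{-2ak_1}$, and between two nonrespondents it is one.

Condition on all $(Y_i,V_i)$ and on who responds. Signs $\xi_{ijt}$ attached to the edges of an acyclic graph are then independent and symmetric, and different coordinates $t$ are independent. Hoeffding's inequality gives the following three facts w.h.p.

- We have $k_1\ge k_0/3$.
- For all respondents $i,j$ that are not partners, $a|\sum_{t\text{ selected}}\xi_{ijt}|\le C(\log n)^{-1/2}$. Indeed, adding the edge $ij$ to the pairing creates no cycle, so these signs are independent of the selection.
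- For all partners, $a\sum_{t\text{ selected}}\xi_{ijt}\ge c(\log n)^{3/2}$. Indeed, $E[\xi_{ijt}\mathbf 1(t\text{ selected})]$ is $1/l$ times the expected positive part of a sum of $l$ signs, and so is at least $c/\sqrt l$.

Rescale each respondent's row of the kernel by $e^{ak_1}$. The entries $L_{ij}$ are then at least $n^2$ for partners, $1+o(1)$ for other pairs with the same response status, and at most $n^{-2}$ otherwise. The prediction for a paired observation is its partner's response plus $o(1)$, which is $Y_i+o(1)$. So the rows in $I$ contribute $-(2+o(1))l+O(N)$ to $CV_1$.

Consider the rows $i\notin I$ with $X_i^c\in\mathcal S$. By Bernstein's inequality, w.h.p. each has $W_{ij}\le C/m$ for all $j$, and its window contains $O(\log n)$ indices $j\le n_0$. Condition on all the $Z_j$, on $X_i^c$ and on the first $n_0$ observations. The $L_{ij}\le2$ are then fixed, and

$$\sum_{j>n_0,\,j\ne i}L_{ij}K(V_i,V_j)(g_j-g_i)\tag{A.6}$$

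is a sum of bounded independent terms, with mean and variance $O(\sqrt m)$. By Bernstein's inequality it is $O(\sqrt m)$ for all these rows w.h.p.

Now condition instead on all regressors and on the errors in $I$, which together determine $\gamma$. For the rows under consideration, $e_i=\hat g_{\theta,-i}(X_i)-g_i$ has mean $O(m^{-1/2})$ and variance $O(1/m)$. Thus $\sum_{i\notin I}M_ie_i^2=O_p(N)$. Since $W_{ii}=0$, the sum $\sum_{i\notin I}M_iu_ie_i$ has second moment $O(N)$. Altogether, $CV_1\le-cN\log n+O_p(N)<-N$ w.h.p.

*Step 2: no overfitting when $\prod_t\gamma_t\ge\omega_0$.* Let $W^o_{ij}$ be the weights for $\gamma=1$. For $A\subset\{1,\dots,k\}$, let $\mathbf 1_{ij}(A)$ indicate that $Z_i$ and $Z_j$ agree on $A$. Put

$$U_i(A)=\sum_jW^o_{ij}\mathbf 1_{ij}(A)(Y_j-g_i),\qquad S_i(A)=\sum_jW^o_{ij}\mathbf 1_{ij}(A).$$

Restricted to the rows with $X_i^c\in\mathcal S$, the matrix $W^o$ w.h.p. has row sums one, entries $O(1/m)$, and $O(m)$ nonzero entries in each row and column. As for (A.6), w.h.p. $\sum_jW^o_{ij}(g_j-g_i)=O(m^{-1/2})$ in these rows.

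Given the $V_j$ and $Z_i$, the indicators $\mathbf 1_{ij}(A)$ are i.i.d. in $j$, and $\sum_j\{W^o_{ij}(g_j-g_i)\}^2=O(m^{-3/2})$. Hoeffding's inequality and a union bound, using $k\le n$, show that w.h.p.

$$\Big|\sum_jW^o_{ij}\mathbf 1_{ij}(A)(g_j-g_i)\Big|\le C\Big(\frac{|A|+1}m\Big)^{1/2}\quad\text{for all these }i\text{ and all }A.$$

Take $q\ge0$ and sets $A_0,\dots,A_q$ of total size $d$, with $A_1,\dots,A_q$ nonempty. There are at most $(2k)^d$ such tuples. Define

$$\Xi(A_0,\dots,A_q)=\sum_iM_iu_iU_i(A_0)\prod_{r=1}^q\{1-S_i(A_r)\}.$$

Given the regressors, this has the form $u'Gu+a'u$. The matrix $G$ has zero diagonal, $\|G\|\le C$ and $\|G\|_F^2\le CN$, while $\|a\|^2\le CN(d+1)$. Apply inequality (B.1) with $b=1$ and $t=C(d+1)\log n$. It shows that w.h.p. $|\Xi|\le C(d+1)\sqrt N\log n$ for all tuples simultaneously.

Given $\gamma$, let $A_0,A_1,\dots$ be independent auxiliary random sets that contain each $t$ independently with probability $1-\gamma_t$. Write $E_A$ for expectation over them. Then $L(Z_i,Z_j)=E_A\mathbf 1_{ij}(A_0)$. Moreover, $\Pr(A_0=\emptyset)\ge\omega_0$ and $E_A|A_0|\le\log(1/\omega_0)$. Expanding the denominator of the estimator in a geometric series gives

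$$e_i=\frac{E_AU_i(A_0)}{E_AS_i(A_0)}=\sum_{q\ge0}E_A\Big[U_i(A_0)\prod_{r=1}^q\{1-S_i(A_r)\}\Big].$$

The product vanishes if one of $A_1,\dots,A_q$ is empty. Therefore, uniformly over $\prod_t\gamma_t\ge\omega_0$, and with $C$ depending on $\omega_0$,

$$\Big|\sum_iM_iu_ie_i\Big|\le C\sqrt N\log n\sum_{q\ge0}(q+1)(1-\omega_0)^{q-1}=o(N).$$

Since $CV_1\ge-2\sum_iM_iu_ie_i$, Step 2 is complete. ∎

## Appendix B

Assumptions (A1)–(A3) are in force throughout this appendix. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

We use the Hanson–Wright inequality (Rudelson and Vershynin (2013), Theorem 1.1), combined with Hoeffding's inequality, in the following form. Suppose that the $u_i$ are independent and centred, with $|u_i|\le2b$ and $b\ge1$. Then for any matrix $G$, vector $a$ and $t>0$, with probability at least $1-4e^{-t}$,

$$|u'Gu-Eu'Gu+a'u|\le Cb^2\{(\|G\|_F+\|a\|)\sqrt t+\|G\|t\}.\tag{B.1}$$

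This cannot be applied directly to $CV_1$, because a few observations may carry most of the weight in many rows. The first lemma removes that difficulty. Let $\underline\sigma^2\le\sigma^2\le\bar\sigma^2$ on $\mathcal U$, and put $\tau^2=\max(1,4/\underline\sigma^2)\Lambda$. Note that $\tau\ge b^2\ge(\log n)^2$.

**Lemma B.1** *Condition on the regressors, and fix $\theta$ and $Q$. The contribution to $CV_1$ of the rows in $Q$ is bounded below by a polynomial $u'G_Qu+a_Q'u+\text{constant}$ in the errors of $Q^+$. The mean $\mu_Q$ of this polynomial satisfies*

$$\mu_Q\ge\min(\ell_Q,\Lambda),\qquad\|G_Q\|\le C\tau^2,\qquad\|G_Q\|_F^2+\|a_Q\|^2\le C\tau^2\mu_Q.$$

*If $\ell_Q\le\Lambda$, the polynomial equals the contribution, and $\mu_Q=\ell_Q$.*

Proof: Index vectors by the observations in $Q^+$. Put

$$D=\operatorname{diag}\{M_i^{1/2}\mathbf 1(i\in Q)\},\qquad\Sigma=\operatorname{diag}\{\sigma^2(V_i)\},\qquad A=DW.$$

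The vector of weighted prediction errors is $e=Au+\bar e$, with $\bar e$ nonrandom. The contribution is $\|e\|^2-2u'De$. Since $A$ has zero diagonal, its mean is $\ell_Q\ge\|\bar e\|^2+\underline\sigma^2\|A\|_F^2$.

If $\|A\|\le\tau$, use the contribution itself. Then $G_Q=A'A-2DA$ and $a_Q=2A'\bar e-2D\bar e$ satisfy the stated bounds. This case includes $\ell_Q\le\Lambda$.

Otherwise, $r\ge1$ of the singular values $s_j$ of $A$ exceed $\tau$. Let $P$ project onto the corresponding left singular vectors. Let $\Gamma$ multiply each of these vectors by $\tau/s_j$ and fix their orthogonal complement. Then

$$\|\Gamma A\|\le\tau,\qquad\Psi:=\|\Gamma A\|_F^2\ge r\tau^2,\qquad(I-P)\Gamma=I-P.$$

We have $\|e\|^2\ge\frac12\|Pe\|^2+\frac12\|\Gamma e\|^2$ and $2u'DPe\le\frac12\|Pe\|^2+2\|PDu\|^2$. The contribution is therefore at least

$$\tfrac12\|\Gamma e\|^2-2\|PDu\|^2-2u'D(I-P)e.\tag{B.2}$$

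The mean of (B.2) satisfies

$$\mu_Q\ge\tfrac12\|\Gamma\bar e\|^2+\tfrac12\underline\sigma^2\Psi-2\bar\sigma^2r-2|\operatorname{tr}A_2|,\qquad A_2=\Sigma D(I-P)A.$$

To bound the trace, put $A_1=\Sigma DA$. This matrix has trace zero. Its absolute row sums, and hence its spectral radius, are at most $\bar\sigma^2$. Also $\|A_2\|\le\bar\sigma^2\tau$, while $A_1-A_2$ has rank at most $r$ and norm at most $\bar\sigma^2\sqrt n$.

On the complex disc $|z|\le1/(2\bar\sigma^2\tau)$, consider the perturbation determinant

$$\phi(z)=\frac{\det(I-zA_1)}{\det(I-zA_2)}=\det\{I-z(I-zA_2)^{-1}(A_1-A_2)\}.$$

It is analytic and has no zeros there, with $\phi(0)=1$ and $|\phi|\le(1+\sqrt n)^r$. Carathéodory's inequality states that an analytic function $F$ on $|z|<\rho$ with $F(0)=0$ satisfies $|F'(0)|\le2\rho^{-1}\sup\operatorname{Re}F$. Taking $F=\log\phi$, for which $F'(0)=\operatorname{tr}A_2$, we get

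$$|\operatorname{tr}A_2|\le C\tau r\log n\le C\Psi/\log n.$$

Hence $\mu_Q\ge\frac12\|\Gamma\bar e\|^2+\frac14\underline\sigma^2\Psi\ge\Lambda$.

The coefficients of (B.2) are

$$G_Q=\tfrac12A'\Gamma^2A-2DPD-2D(I-P)A,\qquad a_Q=A'\Gamma^2\bar e-2D(I-P)\bar e.$$

They satisfy $\|G_Q\|\le C\tau^2$, $\|G_Q\|_F^2\le C\tau^2\Psi$ and $\|a_Q\|\le C\tau\|\Gamma\bar e\|$, as required. ∎

**Lemma B.2** *W.h.p., for all $\theta\in\mathcal N$,*

$$CV_1(\theta)\ge\sum_Q\min(\ell_Q,\Lambda)-C\varepsilon ny.$$

*On the same event, if $\ell_Q\le\Lambda$ for all $Q$, then $CV_1(\theta)\le\sum_Q\ell_Q+C\varepsilon ny$.*

Proof: Add the polynomials of Lemma B.1, and put $\mu=\sum_Q\mu_Q$. Within each of the $3^p$ classes of boxes, the polynomials involve disjoint sets of errors. The sum therefore has $\|G\|\le C\tau^2$ and $\|G\|_F^2+\|a\|^2\le C\tau^2\mu$.

Apply (B.1) with $t=t_n$, conditionally on the regressors, and take a union bound over $\mathcal N$. For $\eta=b^3\zeta^{1/2}<1$, the sum differs from $\mu$ by at most

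$$Cb^2\{\tau(\mu t_n)^{1/2}+\tau^2t_n\}\le\eta\mu+Cb^4\tau^2t_n/\eta.$$

By (A.1), the last term is at most $Cb^9\zeta ny/\eta\le C\varepsilon ny$. Moreover, $\eta\sum_Q\min(\ell_Q,\Lambda)\le C\eta\Lambda/H\le C\varepsilon ny$. Both claims follow. ∎

**Lemma B.3** *Let the sample size be Poisson with mean $n$, and let $Z$ be an independent draw. Uniformly over $\theta\in\Theta_n$ and $x^c\in\mathcal S$,*

$$E^*\min\{\ell(v,Z),b^4y\}\ge\min(\varrho_v,by)+\frac c{nH}\delta_{\lceil cnH\rceil}(\gamma)-C\varepsilon y.$$

*At $\theta^*$, the left side is at most $\varrho_v+C\varepsilon y$.*

Proof: Let $J$ be the number of observations in the window. Except with probability $n^{-3}$, which contributes a negligible error, $|J-q_v|\le q_v^{1/2}\log n$. In that case $|\nu_v/J-\nu_v/q_v|\le C\varepsilon y$.

Condition on such a value of $J$, on $Z$, and on the $Z_j$ in the window. Put $\pi_j=L_j/\sum_iL_i$, where $L_j=L(Z,Z_j)$. By (2.5),

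$$\|\pi\|^2=\frac1{J(1-\kappa_J)}\ge\frac{1+\kappa_J}J.\tag{B.3}$$

The $V_j$ are still i.i.d. with the law underlying $E_v$. With $K_j=K(v,V_j)$, define

$$S=\sum_j\pi_jK_j\le1,\qquad U=\sum_j\pi_jK_j\{g_j-g(v)\},\qquad \Upsilon=\sum_j\pi_j^2K_j^2\sigma^2(V_j),$$

so that $\ell=(U^2+\Upsilon)/S^2$.

*Case 1: $\|\pi\|^2>b^2y$.* The variable $\Upsilon/\|\pi\|^2$ is bounded and has mean at least $c$. It therefore exceeds a positive constant with probability bounded away from zero. Since $\ell\ge\Upsilon$, the conditional mean of $\min(\ell,b^4y)$ is at least $cb^2y$.

In the remaining cases $\|\pi\|^2\le b^2y$. By Hoeffding's inequality, except with probability $n^{-3}$,

$$|S-\mu_v|+|U-\mu_v\bar B_v|\le\eta_0:=C(b^3y)^{1/2}=o(1).\tag{B.4}$$

*Case 2: $\mu_v|\bar B_v|\ge2\eta_0$.* On (B.4), $\ell\ge U^2\ge\eta_0^2$. The conditional mean is again at least $cb^2y$.

*Case 3: $\mu_v|\bar B_v|<2\eta_0$.* On (B.4), $\ell\le Cb^3y\le b^4y$. Moreover, $\ell$ differs from the bounded variable $(U^2+\Upsilon)/\mu_v^2$ by at most $Cb^3y\eta_0\le C\varepsilon y$. The conditional mean is therefore

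$$\bar B_v^2+\operatorname{var}(U)/\mu_v^2+\nu_v\|\pi\|^2+O(\varepsilon y).\tag{B.5}$$

Since $cb^2y\ge by+1/(nH)$, and by (B.3), in all three cases the conditional mean is at least

$$\min(\varrho_v,by)+c\kappa_J/(nH)-C\varepsilon y.$$

Now use $E(\kappa_J\mid J)=\delta_J$ and the monotonicity in Lemma B.7.

At $\theta^*$ we have $\|\pi\|^2=1/J$ and, by Lemma B.6, $\bar B_v^2=O(1/m)$. Thus Case 3 applies. Also $K_j|g_j-g(v)|\le Cm^{-1/4}$, so $\operatorname{var}U\le Cm^{-3/2}\le C\varepsilon y$. The upper bound follows from (B.5). ∎

**Lemma B.4** *Fix $h$. For each $Q$, let $F_Q\in[0,F]$ be a symmetric function of the observations in $Q^+$. In a sample of size $n$, except with probability $C\sqrt n\,e^{-t}$,*

$$\Big|\sum_Q(F_Q-E^*F_Q)\Big|\le CF(t/H)^{1/2}.$$

Proof: Under Poisson sampling, the $F_Q$ are independent within each of the $3^p$ classes. Hoeffding's inequality gives the bound except with probability $Ce^{-t}$. Now condition on the sample size being $n$, an event of probability at least $c/\sqrt n$. ∎

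**Lemma B.5** *Let $\tilde\theta\in\mathcal N$ approximate $\theta\in\Theta_n$. Call two points of $\mathcal U$ a borderline pair for $\tilde h$ if, in some coordinate $r$, their distance is within $n^{-3}$ of $\tilde h_r$.*

*(a) Let $x^c$ lie in a fixed compact subset of $\mathcal U$. If it forms no borderline pair with an observation, then $|\hat g_\theta(x)-\hat g_{\tilde\theta}(x)|\le Cbn^{-3}$. The excluded points have design probability $O(n^{-2})$.*

*(b) W.h.p., $|CV(\theta)-CV(\tilde\theta)|\le Cb^2$ for all $\theta\in\Theta_n$.*

Proof: Consider a pair that is not borderline. In each coordinate, either the factor $w$ vanishes for both bandwidths, or it is at least $cn^{-3\nu_0}$ at $\tilde h$. In the latter case it changes by at most $Cn^{-3\nu_0-4}/\underline h\le Cn^{-3\nu_0-3}$. The product of the categorical factors is multiplied by $1+O(n^{-3})$, since $k\le n$. Every weight is thus multiplied by $1+O(n^{-3})$. Each observation excludes a set of probability $O(n^{-3})$, and (a) follows.

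For (b), fix $\tilde h$ and an integer $e$. If $2e$ or more observations belong to borderline pairs, these pairs contain a forest with $e$ edges. For a given forest, removing leaves one at a time shows that all its edges are borderline with probability at most $(Cn^{-3})^e$. There are at most $n^{2e}$ forests and $n^C$ values of $\tilde h$. For a sufficiently large fixed $e$, w.h.p. fewer than $2e$ observations are therefore affected, whatever $\tilde h$ is. Each contributes $O(b^2)$ to $CV$, and the argument for (a) covers the other rows. ∎

**Lemma B.6** *Uniformly over $(\alpha,\beta)$ in compact subsets of $(0,\infty)^p\times[0,\infty)^s$, we have $\sup_{x^c\in\mathcal S}\varrho_v=O(1/m)$ and $\bar R=R=N\{CV_0+o(1)\}$. For each $C_0$ there is such a compact set which, for large $n$, contains the scaled version of every admissible $(h,\lambda)$ with $\bar R(h,\lambda)\le C_0N$.*

Proof: Put $\omega=\sum_rh_r^2+\sum_t\lambda_t$. If $\omega\to0$, Taylor expansion gives, uniformly over $x^c\in\mathcal S$,

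$$\bar B_v=\sum_rh_r^2B_r(v)+\sum_t\lambda_tB_{p+t}(v)+o(\omega),\qquad\frac{\nu_v}{q_v}=\frac{\Omega(v)+o(1)}{nH}.\tag{B.6}$$

This proves the first assertion.

For the second, $\bar R\le C_0N$ implies $\alpha_1\cdots\alpha_p\ge c$ and

$$E[M(X^c)\min(m\bar B_V^2,b)]\le C_0.\tag{B.7}$$

It remains to bound $\sqrt m\,\omega$. Suppose that $\sqrt m\,\omega\to\infty$ along a subsequence on which $\lambda\to\lambda^\infty$. We show that $m\bar B_v^2\to\infty$ on a set of positive $Mf$-measure. Since $b\to\infty$, this contradicts (B.7) by Fatou's lemma.

Suppose first that $\lambda^\infty=0$. By (B.6), along a further subsequence $\bar B_v/\omega$ converges to a nontrivial linear combination of $B_1,\dots,B_{p+s}$. This limit is nonzero by (A2)(iv).

Now suppose that $\lambda_t^\infty>0$ for some $t$. Fix $x^c$, suppress it from the notation, and let $l(d,d')$ be the limiting categorical kernel. Then $\bar B_v$ at $x^d=d$ converges to a positive multiple of

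$$\sum_{d'}f(d')l(d,d')\{g(d')-g(d)\}.$$

If this vanishes for all $d$, then multiplying by $f(d)g(d)$ and summing over $d$ gives

$$\sum_{d,d'}f(d)f(d')l(d,d')\{g(d')-g(d)\}^2=0.$$

So $g$ does not vary with component $t$, and $B_{p+t}$ vanishes at this $x^c$. By (A2)(iv), this cannot happen for almost every $x^c$ with $M(x^c)>0$. ∎

**Lemma B.7** *For every law of $Z$ and every $\gamma$, $\delta_J$ is nondecreasing in $J$, and $\delta_{(q+1)l}\le32q\,\delta_{2l}$ for all integers $q,l\ge1$.*

Proof: For monotonicity, use the minimizing $a$ in (2.5) for the larger sample on a uniformly chosen subsample, and take expectations.

For the second claim, split the indices into groups $G_0,\dots,G_q$ of size $l$. Let $\|\cdot\|_G$ be the root mean square over a group $G$. Let $\kappa^{(r)}$ and $a_r>0$ be the minimum and minimizer in (2.5) for $G_0\cup G_r$, and put $\bar L=\|L\|_{G_0}$. For $G=G_0$ or $G=G_r$,

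$$\|a_rL-1\|_G\le(2\kappa^{(r)})^{1/2},\qquad|a_r\bar L-1|\le(2\kappa^{(r)})^{1/2}.$$

If $\kappa^{(r)}\le1/8$, then $a_r\bar L\ge1/2$, and so $\|L/\bar L-1\|_G^2\le32\kappa^{(r)}$. Therefore $\kappa_{(q+1)l}\le32\sum_r\kappa^{(r)}$. This inequality is trivial if some $\kappa^{(r)}>1/8$. Taking expectations completes the proof. ∎

**Lemma B.8** *Fix $\theta$ with $(\alpha,\beta)\in\mathcal K$, and let $x^c$ lie in a fixed compact subset of $\mathcal U$. Given that the window of $v$ holds $J\in[cm,Cm]$ observations, and with $Z$ an independent draw,*

$$E\min\{1,\sqrt m|\hat g_\theta(v,Z)-\hat g_{\theta^\flat}(v)|\}\le C\{\delta_J(\gamma)^{1/2}+m^{-1/2}\}.$$

Proof: Condition on $Z$ and the $Z_j$, and define $\pi$ as in Lemma B.3. If $\kappa_J>1/2$, the conditional expectation is at most $1\le(2\kappa_J)^{1/2}$. Otherwise, with $\pi^o_j=1/J$, (B.3) gives $\|\pi\|^2\le2/J$ and $\|\pi-\pi^o\|^2\le2\kappa_J/J$.

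Put $U_\pi=\sum_j\pi_jK_j\{Y_j-g(v)\}$ and $S_\pi=\sum_j\pi_jK_j$. Their means do not depend on $\pi$, and $\bar B_v^2=O(1/m)$. Hence

$$E(U_\pi-U_{\pi^o})^2\le C\kappa_J/m,\qquad EU_{\pi^o}^2+E(S_\pi-S_{\pi^o})^2\le C/m.$$

By Chebyshev's inequality, $S_\pi$ and $S_{\pi^o}$ both exceed $\mu_v/2$ except with probability $C/m$. On that event,

$$\Big|\frac{U_\pi}{S_\pi}-\frac{U_{\pi^o}}{S_{\pi^o}}\Big|\le C|U_\pi-U_{\pi^o}|+C|U_{\pi^o}||S_\pi-S_{\pi^o}|.$$

By the Cauchy–Schwarz inequality, the conditional expectation is at most $C(\kappa_J^{1/2}+m^{-1/2})$. Jensen's inequality finishes the proof. ∎
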